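# ONE NODE ORDERING FOR ALL SAMPLE SIZES: APPROXIMATION RATIOS FOR SAMPLING NOISY GRAPH SIGNALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A noisy $k$-bandlimited graph signal is best sampled on the $m$ nodes whose rows of the eigenvector matrix have the largest $\sigma_{\min}$. Wu, Chen and Zhang approximate this optimum with ratio $1/((1+\epsilon)k)$ when $m=k$. We compute, in deterministic polynomial time, one ordering of the nodes such that 1) its first $k$ nodes have ratio $1.2/(k+1/4)$, and their $j$th smallest singular value is $\Omega(j/k)$ times the optimum for every $j$, and 2) its first $m$ nodes have ratio $\Omega((m-k+1)/m)$ for all $m\ge k$ simultaneously. For $m\le 2k$, earlier methods reach this order only when $m$ is given in advance, and give $\Omega(\sqrt{m-k+1}/k)$ for nested sets.

***Index Terms***— Graph Signal Sampling, Approximation Ratio, Nested Sampling Sets, E-optimal Design, Restricted Invertibility

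## 1. INTRODUCTION

A signal in the span of $k$ eigenvectors of a graph is determined by its values on $k$ suitable nodes. When those values are noisy, the worst case reconstruction error is governed by the smallest singular value of the sampled rows of the eigenvector matrix [2]. Wu, Chen and Zhang [1, Theorem 2 and Corollary 1] proved that a submatrix of locally maximum volume has $\sigma_{\min}$ at least $1/((1+\epsilon)k)$ times the best possible for $k$ nodes. They use it as the start of a growing sampling set, and leave the ratio of the larger sets open.

Growing a set is harder than choosing one of known size. Sensors that are already installed must be kept, while the optimal sets of two different sizes may be disjoint. Moreover, a set of $k$ nodes can have ratio $\Omega(1/k)$ and still be a poor start, as Section 5 shows for locally maximum volume.

We strengthen the theorem of [1] to a guarantee for the whole growing sequence. First, we choose $k$ nodes while controlling all of their singular values. Second, we show that this control allows $O(h)$ further nodes to raise the ratio to $\Omega(h/k)$, for every $h\le k/2$. The result is one ordering whose prefix of length $m$ has ratio at least $(m-k+1)/(80m)$ for every $m\ge k$ (Theorem 1). As a complement, we determine how rounding for a single $m$ depends on the number of nodes $n$, when $k$, $m$ and $n$ grow proportionally (Theorems 2 and 3).

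## 2. BACKGROUND AND PREVIOUS WORKS

Let $A\in\mathbb R^{n\times k}$ have rank $k$ and rows $a_1^T,\dots,a_n^T$. In graph sampling its columns are eigenvectors, but our algorithms accept any such matrix. Write $A_S$ for the submatrix with rows in $S$, and $\sigma_{\min}(A_S)$ for the least of its $\min(|S|,k)$ singular values. For $k\le m\le n$, the problem is to approximate

$$\mathrm{OPT}_m=\max_{|S|=m}\sigma_{\min}(A_S).\tag{1}$$

This is E-optimal design without repetition. The *ratio* of a set $S$ of size $m$ is $\sigma_{\min}(A_S)/\mathrm{OPT}_m$.

For $m=k$, the best published ratio has order $1/k$ [1, 3, 4]; see also [5]. Lau, Wang and Zhou [4] obtain $1-\sqrt{(k-1)/m}$ when rows may be repeated. At $m=k$, their method combined with a classical bound on Laguerre zeros already gives about $1.2/k$. Without repetition, reference [6] gives ratio $1-O(\sqrt{k/m})$. Xie and Xu [7] find $m$ rows with

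$$\sigma_{\min}(A_S)\ge\frac{\sqrt{(m+1)(n-k)}-\sqrt{k(n-m-1)}}{n}\,\sigma_{\min}(A),\tag{2}$$

and [8] gives a related bound by a barrier method. Applying (2) to $O(m)$ rows chosen by [6] gives ratio $\Omega((m-k+1)/m)$ for any one $m$. These methods take $m$ as input, and their outputs for different $m$ need not be nested.

Nested sets are produced by the backward greedy method of Avron and Boutsidis [9] (see also [10]), for which

$$\sigma_{\min}(A_S)^2\ge\Big(1+\frac{k(n-k)}{m-k+1}\Big)^{-1}\sigma_{\min}(A)^2 .$$

Started from $O(k)$ rows chosen by [6], it has ratio $\Omega(\sqrt{m-k+1}/k)$ for $k\le m\le2k$. We know of no better guarantee, independent of $n$, for a nested sequence covering this range. Theorem 1 improves it by a factor of order $\sqrt{m-k+1}$, which reaches $\sqrt k$.

We use three earlier ideas. The polynomials in Algorithm 1 are the interlacing family of Marcus, Spielman and Srivastava [11], applied to a fractional design as in [4]. The potential in Algorithm 2 is a variant of the lower barrier of [12, 13], and rounding to a spectrally dominating set was studied in [6, 14]. Concatenating solutions of geometrically growing size is standard in incremental approximation [15].

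## 3. GREEDY ALGORITHM FOR ORDERING THE NODES

For $k=1$, sorting by $|a_i|$ is optimal for every $m$, so we assume $k\ge2$. Put $M(x)=\sum_i x_ia_ia_i^T$ and $M_S=A_S^TA_S$.

**Definition 1** (relaxation). *For $k\le m\le n$, let*

$$\Lambda_m=\max\Big\{\lambda_{\min}(M(x)):\ x\in[0,1]^n,\ \sum_i x_i=m\Big\}.$$

Taking $x$ to be an indicator vector, a constant vector, or a scaled optimum gives, respectively,

$$\Lambda_m\ge\mathrm{OPT}_m^2,\qquad \Lambda_m\ge\frac mn\sigma_{\min}(A)^2,\qquad \Lambda_b\ge\frac bm\Lambda_m\quad(k\le b\le m).\tag{3}$$

We fix the parameters

$$\kappa^2=k(k+\tfrac12),\qquad t=\frac{1.44}{\kappa^2},\qquad s_h=\frac{h^2}{\kappa^2},\qquad \eta=\frac1{(4k+1)^2}.$$

Semidefinite programming finds in polynomial time a feasible $x^{(m)}$ of value at least $(1-\eta)\Lambda_m$. Write $x=x^{(k)}$ and $X=M(x)$. Since $\kappa^2=(1-\eta)(k+1/4)^2$,

$$\frac{\lambda_{\min}(X)}{\kappa^2}\ge\frac{\Lambda_k}{(k+1/4)^2}.\tag{4}$$

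**Definition 2** (polynomials and score). *Let $\pi=(i_1,\dots,i_l)$, $0\le l\le k$, be a sequence in the support of $x$. Draw $i_{l+1},\dots,i_k$ independently, each equal to $i$ with probability $x_i/k$, and put*

$$p_\pi(z)=\mathbb E\det\Big(\sum_{\nu=1}^kX^{-1/2}a_{i_\nu}a_{i_\nu}^TX^{-1/2}-zI\Big).$$

*The score of a polynomial $p$ is*

$$\mathcal L(p)=p(t)-\sum_{h=2}^ke^{-5h}\,p(t-s_h).$$

**Lemma 1** (from [11]; see [4, Theorem 2.3 and Lemma 2.4]). *Every $p_\pi$ has $k$ real roots and can be computed in polynomial time. If $l<k$, then $p_\pi=\sum_i(x_i/k)p_{\pi i}$, and the $p_{\pi i}$ have a common interlacing. In particular, some real number lies weakly between the smallest and the second smallest root of every $p_{\pi i}$. Finally, $p_\emptyset(z)=k!\,k^{-k}L_k(kz)$, where $L_k$ is the Laguerre polynomial.*

The rule in [4] maximizes the smallest root. Algorithm 1 maximizes the score instead, which also limits the number of small roots at every scale.

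---

**Algorithm 1** Initialization

**Input:** $A$ and $x$. **Output:** a set $B$ of $k$ nodes.

1. Start with the empty sequence $\pi$.
2. Append to $\pi$ an index $i$ with $x_i>0$ that maximizes $\mathcal L(p_{\pi i})$.
3. After $k$ such steps, return the set $B$ of entries of $\pi$.

---

The second component rounds a fractional vector in one pass while staying above a target matrix.

---

**Algorithm 2** Rounding

**Input:** vectors $a_i\in\mathbb R^k$, weights $q_i\in[0,1]$, and a symmetric matrix $T\prec M(q)$. **Output:** a set $S$.

1. For each $i$ with $0<q_i<1$, in any order, do steps 2 and 3.
2. With the current $q$, put $R=(M(q)-T)^{-1}$ and
$$g=a_i^TRa_i,\qquad f=\sum_{j\ne i}q_j(1-q_j)(a_j^TRa_i)^2.$$
3. If $f\ge(1-q_ig)(1+(1-q_i)g)$, set $q_i\leftarrow1$. Otherwise set $q_i\leftarrow0$.
4. Return $S=\{i:q_i=1\}$.

---

Algorithm 3 calls it at each scale. Every call starts from the same set $B$, so losses at different scales do not multiply. Step 2(b) only orders the nodes inside $B$, which gives a guarantee for prefixes shorter than $k$ as well.

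---

**Algorithm 3** Ordering

**Input:** $A$. **Output:** an ordering of all $n$ nodes.

1. Compute $x$ and $X$, and obtain $B$ from Algorithm 1. Put $G=A_BX^{-1}A_B^T$.
2. For each $h=2,4,8,\dots$ with $h\le k/2$, put $y=2s_h/(1+2s_h)$ and run Algorithm 2 twice.
   - (a) Use $q_i=1$ on $B$, $q_i=yx_i$ elsewhere, and $T=yX/2$. Let $E_h$ be the selected nodes outside $B$.
   - (b) Use the standard basis $(e_i)_{i\in B}$ of $\mathbb R^B$ as the vectors, with $q_i=2s_h$ and $T=s_hI-G$. Let $D_h\subseteq B$ be the output.
3. For each $b=k,2k,4k,\dots$ with $b\le n$, run Algorithm 2 with $q_i=1$ on $B$, $q_i=x_i^{(b)}$ elsewhere, and $T=M(x^{(b)})/2$. Let $F_b$ be the selected nodes outside $B$.
4. List $D_2,D_4,\dots$ and then the rest of $B$, skipping repeated nodes. Reverse this list.
5. Append $E_2,E_4,\dots$, then $F_k,F_{2k},\dots$, then all other nodes, again skipping repeats.

---

## 4. ANALYSIS OF THE ALGORITHM

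Let $I_m$ be the set of the first $m$ nodes in the output, so that $I_k=B$. Write $\sigma_{(j)}$ for the $j$th smallest singular value. We compare with $\sqrt{\Lambda_m}$, which is at least $\mathrm{OPT}_m$ by (3).

**Theorem 1.** *Algorithm 3 is deterministic and runs in polynomial time. Its first $k$ nodes satisfy*

$$\sigma_{\min}(A_{I_k})\ge\frac{1.2}{k+1/4}\sqrt{\Lambda_k},\qquad \sigma_{(j)}(A_{I_k})\ge\frac j{15k}\sqrt{\Lambda_k}\quad(1\le j\le k).\tag{5}$$

*For every $1\le m\le n$, with $\bar m=\max(m,k)$,*

$$\sigma_{\min}(A_{I_m})\ge\frac{|m-k|+1}{80\,\bar m}\sqrt{\Lambda_{\bar m}}.\tag{6}$$

*In particular, $I_m$ has ratio at least $(m-k+1)/(80m)$ for all $k\le m\le n$ simultaneously.*

Since $1.2/(k+1/4)>1/k$ for $k\ge2$, the first bound contains the ratio of [1]. Before the proof we record a consequence for orthonormal eigenvectors.

**Corollary 1.** *If $A^TA=I$, then for every $1\le m\le n$,*

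$$\sigma_{\min}(A_{I_m})\ge\frac{|m-k|+1}{80\sqrt{n\max(m,k)}}.$$

*Proof.* Insert $\Lambda_{\bar m}\ge\bar m/n$ from (3) into (6). $\square$

Up to a constant, this is the typical least singular value of an $m\times k$ Gaussian matrix with entries of variance $1/n$ [16]. For $m<k$, it attains the order of the restricted invertibility bound of [13] at all sizes along one chain.

The proof of Theorem 1 rests on the following property of $B$. Let $\lambda_1\le\dots\le\lambda_k$ be the roots of the last polynomial chosen by Algorithm 1.

**Lemma 2** (Key lemma). *The set $B$ has $k$ elements, and the $\lambda_j$ are the eigenvalues of both $X^{-1/2}M_BX^{-1/2}$ and $G$. Moreover, $\lambda_1>t$ and*

$$\prod_{j=1}^k\Big(1+\frac{s_h}{\lambda_j}\Big)\le e^{5h}\qquad(h=2,\dots,k).\tag{7}$$

*Proof.* We show by induction that the current polynomial has positive score and that all its roots exceed $t$.

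Let $z_1<\dots<z_k$ be the roots of $p_\emptyset$, and let $\zeta_j$ be the $j$th positive zero of the Bessel function $J_0$. The $j$th zero of $L_k$ exceeds $(\zeta_j/2)^2/(k+1/2)$ [17, Theorem 6.31.3], so $\kappa^2z_j>\zeta_j^2/4$. Also $\zeta_1>2.4048$ and $\zeta_j>(j-1/4)\pi$ [18, Chapter XV]. Therefore

$$\kappa^2(z_1-t)>\frac1{200},\qquad \kappa^2(z_j-t)>\frac{\pi^2(j-1)^2}{4}\quad(j\ge2).$$

Euler's product for $\sinh$ now gives, for $h\ge2$,

$$\frac{p_\emptyset(t-s_h)}{p_\emptyset(t)}=\prod_j\Big(1+\frac{s_h}{z_j-t}\Big)\le(1+200h^2)\frac{\sinh 2h}{2h}\le51h\,e^{2h}.$$

Since $51\sum_{h\ge2}he^{-3h}<0.28$, we have $\mathcal L(p_\emptyset)>0$.

Suppose the claim holds for $p_\pi$, and let $p=p_{\pi i}$ be the next choice. The score is linear and $p_\pi$ is an average of the candidates, so $\mathcal L(p)>0$. For $h\ge2$ we have $t-s_h<0$. Thus $p(t-s_h)$ is an expected determinant of positive definite matrices, and is positive. It follows that $p(t)>0$.

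Let $\xi$ be the separating number of Lemma 1. Each candidate has leading coefficient $(-1)^k$ and is therefore nonpositive at $\xi$. Hence $p_\pi(\xi)\le0$, which forces $\xi>t$. So $p$ has at most one root in $(-\infty,t]$, counted with multiplicity. As $p(t)>0$, it has none. This completes the induction.

The last polynomial involves no randomness. Its roots are positive, so the $k$ chosen rows are linearly independent, and in particular distinct. With $C=A_BX^{-1/2}$, the roots are the eigenvalues of $C^TC$, and hence of $CC^T=G$. Finally, the positive score gives

$$\prod_j\Big(1+\frac{s_h}{\lambda_j}\Big)\le\prod_j\Big(1+\frac{s_h}{\lambda_j-t}\Big)=\frac{p(t-s_h)}{p(t)}\le e^{5h}.\qquad\square$$

**Lemma 3.** *Put $W(q)=\sum_iq_i(1-q_i)a_ia_i^T$ and*

$$\Psi(q)=\sum_iq_i+\operatorname{tr}\big((M(q)-T)^{-1}W(q)\big).$$

*On input $q$, Algorithm 2 returns a set $S\supseteq\{i:q_i=1\}$ with $M_S\succ T$ and $|S|\le\Psi(q)$. For $n\ge k$ vectors it needs $O(nk^2)$ arithmetic operations.*

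*Proof.* Consider one step, and put $d_0=1-q_ig$ and $d_1=1+(1-q_i)g>0$. Setting $q_i$ to $1$ preserves $M(q)\succ T$. By the Sherman–Morrison formula, it changes $\Psi$ by

$$(1-q_i)-q_i(1-q_i)g-\frac{(1-q_i)f}{d_1}=(1-q_i)\Big(d_0-\frac f{d_1}\Big).$$

This is nonpositive when $f\ge d_0d_1$.

Otherwise $d_0d_1>f\ge0$, so $d_0>0$. This is exactly the condition for $M(q)-T-q_ia_ia_i^T\succ0$. Setting $q_i$ to $0$ then changes $\Psi$ by

$$-q_i-q_i(1-q_i)g+\frac{q_if}{d_0}=q_i\Big(\frac f{d_0}-d_1\Big)<0.$$

So $\Psi$ never increases, and at the end it equals $|S|$. If $R$ and $W(q)$ are maintained by rank one updates, each step costs $O(k^2)$. $\square$

**Lemma 4.** *The sets in Algorithm 3 satisfy $|E_h|,|D_h|\le11h$ and $|F_b|\le3b$. If $S\supseteq B\cup E_h$, or if $\emptyset\ne S\subseteq B\setminus D_h$, then*

$$\sigma_{\min}(A_S)^2\ge\tfrac23s_h\lambda_{\min}(X).\tag{8}$$

*If $S\supseteq B\cup F_b$, then $\sigma_{\min}(A_S)^2\ge(1-\eta)\Lambda_b/2$.*

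*Proof.* Write $s=s_h$. Since $h\le k/2$, we have $s\le1/4$ and $2sk\le h$. By (7) and the inequality $u/(1+u)\le\log(1+u)$,

$$\sum_j\frac s{\lambda_j+s}\le5h.\tag{9}$$

In step 2(a) we have $q\ge(1-y)\mathbf 1_B+yx$ and $y/(1-y)=2s$. Hence

$$M(q)-T\succeq(1-y)(M_B+sX)\succ0,\qquad W(q)\preceq yX.$$

By (9),

$$\Psi(q)\le k+yk+2\sum_j\frac s{\lambda_j+s}\le k+11h.$$

Also $y/2=s/(1+2s)\ge2s/3$. Lemma 3 now gives both claims about $E_h$.

In step 2(b), the matrix $M(q)-T$ equals $G+sI$, and $W(q)\preceq2sI$. So (9) gives $|D_h|\le2sk+10h\le11h$, and the output satisfies

$$G+\sum_{i\in D_h}e_ie_i^T\succ sI.$$

Taking the principal submatrix on $S\subseteq B\setminus D_h$ gives $A_SX^{-1}A_S^T\succ sI$. Since $I\succeq\lambda_{\min}(X)X^{-1}$, we obtain (8).

In step 3, $M(q)-T\succeq M(x^{(b)})/2$ and $W(q)\preceq M(x^{(b)})$. Thus $\Psi(q)\le k+b+2k\le k+3b$, and Lemma 3 gives the claims about $F_b$. $\square$

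*Proof of Theorem 1.* The algorithm computes at most $nk$ polynomials, solves $O(\log n)$ semidefinite programs, and calls Algorithm 2 $O(\log n)$ times. So it runs in polynomial time.

We first prove (5). Since $A_BA_B^T\succeq\lambda_{\min}(X)G$, inequality (4) gives

$$\sigma_{(j)}(A_B)\ge\frac{\kappa\sqrt{\lambda_j}}{k+1/4}\sqrt{\Lambda_k}.$$

Lemma 2 gives $\kappa\sqrt{\lambda_j}>1.2$. This proves the first bound, and shows that $\kappa\sqrt{\lambda_j}\ge j/12.5$ for $j\le15$.

For $j\ge16$, take $h=\lfloor j/8\rfloor\ge\max(2,j/12)$. If $\lambda_j\le s_h$, the product in (7) would be at least $2^{8h}>e^{5h}$. Therefore $\kappa\sqrt{\lambda_j}>h\ge j/12$. As $12.5(k+1/4)\le15k$, the second bound follows.

To prove (6), suppose first that $m<15k$. Put $r=|m-k|$, so that $r+1\le14k$. We claim that

$$\sigma_{\min}(A_{I_m})^2\ge\frac23\Big(\frac{r+1}{56}\Big)^2\frac{\lambda_{\min}(X)}{\kappa^2}.\tag{10}$$

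If $\min(r/22,k/2)<2$, then $r+1\le44$. Neither adding rows to the square matrix $A_B$ nor deleting rows from it can decrease $\sigma_{\min}$. The left side of (10) is thus at least $t\lambda_{\min}(X)$, which suffices.

Otherwise, let $h\ge2$ be the largest power of two not exceeding $\min(r/22,k/2)$. Then $44h>r$ or $4h>k$, and in both cases $h\ge(r+1)/56$. The sets $E_2,E_4,\dots,E_h$ have total size less than $22h\le r$, and so do $D_2,D_4,\dots,D_h$. Hence $I_m\supseteq B\cup E_h$ if $m>k$, and $I_m\subseteq B\setminus D_h$ if $m<k$. Now (8) proves (10).

By (4), the assumption $k\ge2$, and (3),

$$\frac{\lambda_{\min}(X)}{\kappa^2}\ge\frac{64}{81}\frac{\Lambda_k}{k^2}\ge\frac{64}{81}\frac{\Lambda_{\bar m}}{\bar m^2}.$$

Since $\sqrt{2/3}\cdot(8/9)/56>1/80$, this proves (6) for $m<15k$.

Now let $m\ge15k$, and take the largest $b=2^lk$ with $15b\le m$. The list up to the end of $F_b$ has length at most

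$$k+11k+3(2b-k)\le15b\le m.$$

So $I_m\supseteq B\cup F_b$. Since $b>m/30$, Lemma 4 and (3) give $\sigma_{\min}(A_{I_m})^2\ge(1-\eta)\Lambda_m/60$. This is stronger than (6). $\square$

When $m$ is known in advance, Algorithm 2 gives a constant that improves on smaller graphs. For $k\le m<n$, define

$$\rho=\frac{\sqrt{(m+1)(n-k)}-\sqrt{k(n-m-1)}}{\sqrt{nm}}.$$

**Theorem 2.** *For every $\epsilon>0$, one semidefinite program and $O(nk^2)$ further real operations, including square roots, give a set $S$ of $m$ nodes with $\sigma_{\min}(A_S)\ge\rho\sqrt{\Lambda_m}/(1+\epsilon)$.*

The number $\rho$ is $\sqrt{n/m}$ times the ratio supplied by (2). For example, if $m=2k$ and $n=3k$, it tends to $1/\sqrt6\approx0.408$. Bound (2) tends to $1/3$, and the bound of [4] with repetition tends to $1-1/\sqrt2\approx0.293$.

*Proof.* The two quantities under the square roots in the numerator differ by $n(m+1-k)\le nm$, so $0<\rho\le1$. Take a feasible $x'$ of value at least $\Lambda_m/(1+\epsilon)$. Put $\tau_i=\rho^2x_i'/(1+\epsilon)<1$ and $T=M(\tau)$.

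Define angles in $(0,\pi/2]$ by

$$\sin^2\alpha=\frac kn,\qquad \sin^2\theta=\frac{m+1}n,\qquad \sin^2\gamma=\frac1n\sum_i\tau_i.$$

Then $\sin^2\gamma<\rho^2m/n=\sin^2(\theta-\alpha)$, so $\beta=\alpha+\gamma$ is less than $\theta$. Put $\omega=\sin2\beta/\sin2\alpha>0$. The larger solution of $q(1-q)=\omega(q-\tau)$ is

$$\varphi(\tau)=\frac{1-\omega}2+\sqrt{\frac{(1-\omega)^2}4+\omega\tau},$$

which is concave in $\tau$. Set $q_i=\varphi(\tau_i)$. Evaluating the quadratic at $\tau_i$ and at $1$ shows that $\tau_i\le q_i<1$, with $q_i>\tau_i$ whenever $\tau_i>0$. The rows with $\tau_i>0$ span $\mathbb R^k$, so $M(q)-T=W(q)/\omega\succ0$.

The number $\bar q=\sin\gamma\sin\beta/\cos\alpha>0$ satisfies

$$1-\bar q=\frac{\cos\gamma\cos\beta}{\cos\alpha},\qquad \bar q-\sin^2\gamma=\sin\gamma\cos\gamma\tan\alpha.$$

Hence $\bar q=\varphi(\sin^2\gamma)$. By Jensen's inequality,

$$\Psi(q)=\sum_iq_i+k\omega\le n\bar q+k\omega=n\sin^2\beta<m+1.$$

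Lemma 3 gives at most $m$ nodes with $M_S\succ T$. Add arbitrary nodes to reach size $m$. $\square$

A standard concentration argument shows how far any comparison with the relaxation can go.

**Theorem 3.** *Let $n\to\infty$ with $k/n\to u$ and $m/n\to v$, where $0<u<v<1$. There are matrices $A$ with orthonormal columns for which $\mathrm{OPT}_m\le(\rho+o(1))\sqrt{\Lambda_m}$.*

*Proof.* Let $A$ consist of the first $k$ columns of a Haar random matrix in $SO(n)$. We use two known facts.

- For a fixed $S$ of size $m$, the expected empirical distribution of the singular values of $A_S$ converges to a law whose support has minimum $\ell=\sqrt{v(1-u)}-\sqrt{u(1-v)}$. This is Wachter's law; see [19].
- If $Z$ is $L$-Lipschitz on $SO(n)$ in the Frobenius norm, then $\Pr(Z\le\mathbb EZ-\delta)\le\exp(-cn\delta^2/L^2)$ for an absolute constant $c>0$ [20, Theorem 5.17].

Fix $\ell'>\ell$ and put $Z_S=k^{-1}\sum_j\max(\ell'-\sigma_{(j)}(A_S),0)$. By the first fact, $\mathbb EZ_S$ has a positive limit. The vector of singular values is $1$-Lipschitz in the Frobenius norm, so $Z_S$ is $k^{-1/2}$-Lipschitz. Thus $\Pr(Z_S=0)\le e^{-\Omega(n^2)}$.

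A union bound over at most $2^n$ sets gives $\mathrm{OPT}_m<\ell'$ with probability tending to one. Finally, $\Lambda_m\ge m/n$ and $\rho\to\ell/\sqrt v$, and $\ell'>\ell$ was arbitrary. $\square$

So Theorem 2 is asymptotically exact against the relaxation. As $n/m$ grows with $m/k$ fixed, the limit of $\rho$ approaches $1-\sqrt{k/m}\le(m-k)/m$. Hence, for proportional oversampling, no bound independent of $n$ improves (6) by more than an absolute constant, even without nesting.

## 5. EXAMPLE

We compare with [1] on an explicit matrix. It shows that locally maximum volume cannot replace Lemma 2, however the later nodes are chosen.

Let $j$ be a power of two dividing $k$, and put $d=k/j$. Let $H$ be a $j\times j$ Hadamard matrix and $J$ the $d\times d$ all-ones matrix. Define

$$Q=\frac12\Big(H\otimes J+I-\frac1dI\otimes J\Big),\qquad A=\begin{bmatrix}I\\Q\end{bmatrix}(I+Q^TQ)^{-1/2}.$$

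Then $A^TA=I$. Splitting $\mathbb R^k$ into the block-constant vectors and their orthogonal complement shows that $Q$ has $j$ singular values equal to $k/(2\sqrt j)$, and that the others equal $1/2$. The last $k$ rows of $A$ therefore give $\mathrm{OPT}_m\ge1/\sqrt5$ for all $m\ge k$.

Exchanging one of the first $k$ rows for another row multiplies the volume by the absolute value of an entry of $Q$, which is at most $1$. So the first $k$ rows have locally maximum volume. However, $j$ of their singular values are below $2\sqrt j/k$. Any $j-1$ further rows vanish on some unit vector in the corresponding $j$-dimensional subspace.

Consequently, at $m=k+j-1$, every extension of these rows has ratio at most $\sqrt{20j}/k$. Theorem 1 guarantees at least $j/(140k)$. The gap is of order $\sqrt j$, and reaches order $\sqrt k$.

## 6. DISCUSSION

The guarantee of [1] for $k$ samples extends to every prefix of one ordering, with the same order as the best published $n$-independent guarantee for a known sample size. The reason is that the first $k$ nodes can be chosen with only $O(h)$ singular values below $(h/k)\mathrm{OPT}_k$, for all $h\le k/2$ at once.

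We have not improved the order $1/k$ for $\sigma_{\min}$ at the single size $m=k$. The constant $80$ is not optimized, and the algorithm has not been tested numerically. A natural next question is whether one ordering can also serve all bandwidths $k$ with comparable ratios.

## 7. REFERENCES

[1] C. Wu, W. Chen, and J. Zhang, "Greedy algorithm with approximation ratio for sampling noisy graph signals," in *Proc. IEEE ICASSP*, 2018.

[2] S. Chen, R. Varma, A. Sandryhaila, and J. Kovačević, "Discrete signal processing on graphs: Sampling theory," *IEEE Trans. Signal Process.*, vol. 63, pp. 6510–6523, 2015.

[3] A. Nikolov, M. Singh, and U. Tantipongpipat, "Proportional volume sampling and approximation algorithms for A-optimal design," *Math. Oper. Res.*, vol. 47, pp. 847–877, 2022.

[4] L. C. Lau, R. Wang, and H. Zhou, "Experimental design using interlacing polynomials," arXiv:2410.11390, 2024.

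[5] N. Bansal and Y. Xu, "Hardness of A/E-design under partition constraints," arXiv:2608.05468, 2026.

[6] Z. Allen-Zhu, Y. Li, A. Singh, and Y. Wang, "Near-optimal discrete optimization for experimental design: A regret minimization approach," *Math. Program.*, vol. 186, pp. 439–478, 2021.

[7] J. Xie and Z. Xu, "Subset selection for matrices with fixed blocks," *Israel J. Math.*, vol. 245, pp. 1–26, 2021.

[8] I. Kozyrev and A. Osinsky, "Subset selection for matrices in spectral norm," arXiv:2507.20435, 2025.

[9] H. Avron and C. Boutsidis, "Faster subset selection for matrices and applications," *SIAM J. Matrix Anal. Appl.*, vol. 34, pp. 1464–1499, 2013.

[10] I. Kozyrev and A. Osinsky, "Subset selection for matrices by volume sampling," arXiv:2610.08576, 2026.

[11] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families III: Sharper restricted invertibility estimates," *Israel J. Math.*, vol. 247, pp. 519–546, 2022.

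[12] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, pp. 1704–1721, 2012.

[13] D. A. Spielman and N. Srivastava, "An elementary proof of the restricted invertibility theorem," *Israel J. Math.*, vol. 190, pp. 83–91, 2012.

[14] L. C. Lau and H. Zhou, "A spectral approach to network design," *SIAM J. Comput.*, vol. 51, pp. 1018–1064, 2022.

[15] G. Lin, C. Nagarajan, R. Rajaraman, and D. P. Williamson, "A general approach for incremental approximation and hierarchical clustering," *SIAM J. Comput.*, vol. 39, pp. 3633–3669, 2010.

[16] M. Rudelson and R. Vershynin, "Smallest singular value of a random rectangular matrix," *Comm. Pure Appl. Math.*, vol. 62, pp. 1707–1739, 2009.

[17] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.

[18] G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed., Cambridge University Press, 1944.

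[19] B. Collins, "Product of random projections, Jacobi ensembles and universality problems arising from free probability," *Probab. Theory Related Fields*, vol. 133, pp. 315–344, 2005.

[20] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019.
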